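# Approximation Limits of Constrained Self-Play in Tabular Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Self-Play (CSP) adapts to a target agent by training against a proxy that pays a behavior cloning penalty. Its existing guarantee concerns per-state constraints and holds upon convergence. We determine how well the penalized objective can be optimized in polynomial time, for finite-horizon tabular games with returns in $[0,1]$ and Markov proxies. Measure the cloning loss from its minimum, and let $\lambda$ be the penalty coefficient times the frequency of the rarest dataset state. Backward induction on the hard-constrained problem attains a fraction $\lambda\ln(1+1/\lambda)$ of the optimum. We prove that, for every fixed $\lambda>0$, attaining any larger fraction is NP-hard. For deterministic data, the threshold is $\lambda\ln(e/\lambda)$ when $\lambda<1$ and $1$ otherwise. If instead the coefficient is fixed at any positive value, deciding whether the optimum over Markov policies is nearly $1$ or nearly $0$ is $\Sigma_2^p$-complete, even at constant horizon.

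## 1 Introduction

In **offline policy adaptation**, a learner knows the game and holds a dataset of the other player's behavior, but cannot train against that player. Wu et al. [1] proposed conservative offline adaptation (COA), which maximizes the worst-case return over proxies that match the target on the dataset. They then relaxed the match to a KL constraint at each dataset state. Their Theorem 4.8 bounds the loss from this relaxation, assuming that the optimization has converged.

Their algorithm, CSP, makes one more change: it replaces the per-state constraints by a penalty on the average behavior cloning (BC) loss. A natural improvement of their result would drop the convergence assumption and show that CSP, or some other algorithm, solves this penalized problem efficiently. Tabular games are the first case to try, since dynamic programming solves both constrained problems there.

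We show that the last change alters the complexity of the problem. The proxy pays for modifying a state according to its frequency in the dataset, but gains according to its frequency in play. The proxy therefore profits from steering many lines of play into one state. Whether the learner can prevent this is a global question about the game.

Our first result is the **exact approximation threshold** for each fixed $\lambda$. The optimal penalized value lies between the COA value $V$ and an explicit function $h_\lambda(V)$. Whenever these differ, it is NP-hard to tell which end is the right one, even if the learner has memory. In the worst case, the best efficient way to optimize the CSP objective is thus to solve COA.

Our second result concerns a **fixed coefficient**, as in the experiments of [1]. For Markov learners, no constant fraction of the optimum is attainable in polynomial time, even with a SAT oracle, unless the polynomial hierarchy collapses.

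Both results assume Markov proxies, as in [1]. The hard games are fully observable and turn-based, and their datasets have no estimation error. The results concern optimization of the training objective. They are not lower bounds on the return against the true target.

## 2 Related Work

**Opponent exploitation.** Restricted Nash responses make the opponent follow a model with a given probability [10], and recent work adds certificates to this approach [11]. These responses come from solving a modified zero-sum game. Likelihood penalties and constraints like that of CSP also appear in model-based offline RL [7, 8, 9].

**Robust MDPs.** Dynamic programming applies when uncertainty is specified separately at each state [2, 3, 4]. Wiesemann, Kuhn and Rustem [4] proved that policy evaluation is hard for general coupled uncertainty sets, by writing an integer program into the constraints. Mannor, Mebel and Xu [5] proved NP-hardness under a nonadaptive budget on the number of deviations. These are the closest earlier results. Li, Kuhn and Sutter [6] give algorithms for coupled sets, including one whose error depends on the degree of coupling. In our problem, the only coupling is the dataset's log-likelihood. We know of no earlier tight approximation threshold or $\Sigma_2^p$-hardness result for it.

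**Complexity of games.** Max-min problems reach the second level of the polynomial hierarchy under imperfect recall [12, 13]. Stochastic games with many simultaneous objectives are also hard [14]. Our first reduction adapts the partition gadgets used for set cover [19, 20]. The second amplifies a gap by recursive composition, an idea used for Steiner problems in [21].

## 3 Preliminary

A game has a finite, acyclic, fully observable state space and is given by rational tables. Each play ends within $H$ steps at a terminal state with a return in $[0,1]$. We write $J(\pi,\mu)$ for the expected return when the learner plays $\pi$ and the proxy plays $\mu$. Proxies are always Markov. Learner policies are Markov unless we say that they have memory.

The dataset $D$ lists the target's state-action pairs. Let $w_s$ be the frequency of state $s$ in $D$, and let $w_{\min}$ be the smallest positive frequency. Let $\hat\pi_B(\cdot|s)$ be the empirical action distribution. The data are *deterministic* if each recorded state has only one recorded action. The BC loss minus its minimum is

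$$L(\mu)=\sum_{s\in D}w_s\,D_{\mathrm{KL}}\big(\hat\pi_B(\cdot|s)\,\|\,\mu(\cdot|s)\big).$$

The subtracted constant does not affect the optimizers, and it is zero for deterministic data. For a coefficient $C>0$, the COA and CSP objectives are

$$W(\pi)=\min_{\mu:\,L(\mu)=0}J(\pi,\mu),\qquad F(\pi)=\inf_\mu\big\{J(\pi,\mu)+C\,L(\mu)\big\}.$$

Write $V=\max_\pi W(\pi)$, $\Phi=\sup_\pi F(\pi)$ and $\lambda=Cw_{\min}$.

Fixing the proxy on dataset states leaves an ordinary zero-sum Markov game. Hence memory does not increase $V$, and backward induction finds an optimal COA policy $\pi^*$ in polynomial time. The computation is exact in turn-based games, and has arbitrarily small additive error when moves are simultaneous.

We use $\mathrm{kl}(v\|p)$ for the KL divergence between Bernoulli distributions. Fixed parameters are rational.

## 4 Approximability of Constrained Self-Play

Section 4.1 bounds the CSP objective of the COA policy. Section 4.2 shows that no efficient algorithm improves on this bound. Section 4.3 treats a fixed coefficient, and Section 4.4 treats an average KL constraint. All proofs are in Appendix A.

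### 4.1 The Guarantee of Backward Induction

Define

$$h_\lambda(v)=\min_{p\in[0,1]}\big\{p+\lambda\,\mathrm{kl}(v\|p)\big\},$$

$$\alpha(\lambda)=\lambda\ln\Big(1+\frac1\lambda\Big),\qquad \alpha_{\mathrm{det}}(\lambda)=h_\lambda(1)=\begin{cases}\lambda\ln(e/\lambda),&\lambda<1,\\ 1,&\lambda\ge1.\end{cases}$$

**Theorem 4.1.** *Every policy $\pi$, with or without memory, satisfies*

$$\alpha(\lambda)W(\pi)\le h_\lambda(W(\pi))\le F(\pi)\le W(\pi).$$

*For deterministic data, also $F(\pi)\ge\alpha_{\mathrm{det}}(\lambda)W(\pi)$. Consequently $h_\lambda(V)\le\Phi\le V$, and $F(\pi^*)\ge\alpha(\lambda)F(\pi)$ for every $\pi$. For deterministic data, the last factor improves to $\alpha_{\mathrm{det}}(\lambda)$.*

The proof is a standard change of measure. It treats the game as if every play passed through a single dataset state, and ignores all other structure. The next result shows that this loss cannot be recovered efficiently.

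### 4.2 A Matching Lower Bound

We have $h_\lambda(v)<v$ for all $v\in(0,1)$, and also for $v=1$ when $\lambda<1$.

**Theorem 4.2.** *Fix $\lambda>0$, $v\in(0,1]$ and $0<\varepsilon<(v-h_\lambda(v))/2$. For turn-based instances with $Cw_{\min}=\lambda$ and $V=v$, it is NP-hard to distinguish the following cases:*

- ***Yes:** some deterministic Markov policy has $F(\pi)\ge v-\varepsilon$.*
- ***No:** every policy, even with memory, has $F(\pi)\le h_\lambda(v)+\varepsilon$.*

*The data are deterministic when $v=1$. If the No case is required only for Markov policies, hardness holds at a constant horizon depending on $\lambda$ and $\varepsilon$.*

**Corollary 4.3.** *Fix $\lambda>0$ and $c>\alpha(\lambda)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a Markov policy with $F(\pi)\ge c\,\Phi$ on all instances with $Cw_{\min}=\lambda$. The same holds for deterministic data when $\lambda<1$ and $c>\alpha_{\mathrm{det}}(\lambda)$. Returning an efficiently samplable policy with memory does not help, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

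For deterministic data there is therefore a sharp transition. At $\lambda\ge1$ we have $F=W$, and backward induction solves the problem. At every fixed $\lambda<1$, it is NP-hard even to approximate within a constant.

At constant horizon, the difficulty lies in choosing a policy, since evaluating one is easy.

**Proposition 4.4.** *For fixed $H$ and $\lambda$, the value $F(\pi)$ of a Markov policy can be computed to any fixed additive accuracy in polynomial time. Hence the constant-horizon Markov version of Theorem 4.2 is NP-complete.*

### 4.3 A Fixed Coefficient

If $C$ stays fixed while the number of dataset states grows, then $\lambda\to0$. The problem then moves up one level in the polynomial hierarchy.

**Theorem 4.5.** *Fix any $C>0$ and $\varepsilon\in(0,1/2)$. Distinguishing $\Phi\ge1-\varepsilon$ from $\Phi\le\varepsilon$ is $\Sigma_2^p$-complete. Hardness holds for turn-based games with deterministic data and a constant horizon depending on $C$ and $\varepsilon$.*

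**Corollary 4.6.** *Fix $C>0$.*

1. *Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with a SAT oracle always returns a Markov policy with $F(\pi)\ge c\,\Phi$, for any constant $c>0$.*
2. *Suppose that the learner moves only once, at the start, so that memory is irrelevant. It is still NP-hard to evaluate $F(\pi)$ within any constant additive error below $1/2$. It is also NP-hard to find a policy within any constant additive error below $1/4$ of optimal.*

### 4.4 Average KL Constraints

The hardness comes from averaging over states, and it persists when the penalty is replaced by a constraint. Replace the maximum over states in objective 5 of [1] by the dataset average:

$$\Phi_\delta=\sup_\pi\ \inf_{\mu:\,L(\mu)\le\delta}J(\pi,\mu).$$

Let $\kappa=\delta/w_{\min}$ and $g_\kappa(v)=\min\{p:\mathrm{kl}(v\|p)\le\kappa\}$.

**Theorem 4.7.** *We always have $g_\kappa(V)\le\Phi_\delta\le V$. For fixed $\kappa>0$, $v\in(0,1]$ and sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $\Phi_\delta\ge v-\varepsilon$ from $\Phi_\delta\le g_\kappa(v)+\varepsilon$ on instances with $V=v$. For fixed $\delta>0$ and $\varepsilon\in(0,1/2)$, it is $\Sigma_2^p$-hard to distinguish $\Phi_\delta\ge1-\varepsilon$ from $\Phi_\delta\le\varepsilon$.*

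## 5 Didactic Example

Consider twenty dataset states, which we call *tolls*. At a toll, the target chooses a bit, and that bit is the return. The dataset records bit $1$ once at each toll. Take $C=2$, so that $\lambda=0.1$. If toll $s$ is reached with probability $m_s$ and the proxy plays $1$ there with probability $p_s$, the penalized return is

$$\sum_s\big(m_sp_s+\lambda\ln(1/p_s)\big).$$

The best choice of $p_s$ is $\min\{1,\lambda/m_s\}$.

**Case 1: Chance selects the toll uniformly.** Every $m_s$ equals $0.05$, so no deviation is worth its cost.

**Case 2: The proxy selects the toll at an unrecorded state.** It sends all play to one toll and sets $p_s=0.1$ there. This attains the lower bound of Theorem 4.1.

| Objective | Case 1 | Case 2 |
|---|---|---|
| COA | $1$ | $1$ |
| Per-state KL radius $\delta$ | $e^{-\delta}$ | $e^{-\delta}$ |
| CSP | $1$ | $0.1\ln(10e)\approx0.33$ |

Only the CSP objective separates the two cases. In Case 2, the proxy that selects uniformly and copies the data is a local minimum of value $1$, so a converged local search can be far from the true value. The reduction for Theorem 4.2 makes it NP-hard to decide whether the learner can force Case 1.

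## 6 Conclusion

For finite-horizon tabular games with Markov proxies, backward induction gives the best polynomial-time approximation ratio for the CSP objective at every fixed $\lambda$, unless $\mathrm P=\mathrm{NP}$. At a fixed coefficient, optimization over Markov policies is $\Sigma_2^p$-hard with the largest possible gap. Under these complexity assumptions, convergence of CSP cannot be replaced by a general guarantee of efficient global optimization.

These are worst-case results, and the constant horizon in Theorem 4.5 is very large. The hardness gaps carry over to discounted games with $\gamma^H$ close to $1$, since discounting changes each return by at most $1-\gamma^H$. Theorem 4.1, however, uses acyclicity. We do not determine the exact threshold when states can be revisited.

## A Proof

Throughout, put $K(\mu)=L(\mu)/w_{\min}$, so that $C\,L(\mu)=\lambda K(\mu)$.

### Proof of Theorem 4.1

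The bound $F\le W$ holds because consistent proxies pay no penalty.

Given $\mu$, let $\bar\mu$ equal $\hat\pi_B$ on dataset states and $\mu$ elsewhere. Then $J(\pi,\bar\mu)\ge W(\pi)$. No state is visited twice, so the chain rule bounds the divergence between the trajectory laws:

$$D_{\mathrm{KL}}(P^{\pi,\bar\mu}\|P^{\pi,\mu})\le\sum_{s\in D}D_{\mathrm{KL}}\big(\hat\pi_B(\cdot|s)\|\mu(\cdot|s)\big)\le K(\mu).$$

Toss a coin whose success probability is the trajectory's return. Data processing gives

$$\mathrm{kl}\big(J(\pi,\bar\mu)\,\|\,J(\pi,\mu)\big)\le K(\mu).\tag{1}$$

Thus $J(\pi,\mu)+\lambda K(\mu)\ge h_\lambda(J(\pi,\bar\mu))$. The function $h_\lambda$ is convex, by joint convexity of $\mathrm{kl}$. It is nonnegative and vanishes at $0$, so it is nondecreasing. This proves $F(\pi)\ge h_\lambda(W(\pi))$.

Next, $\mathrm{kl}(v\|p)\ge v\ln(v/p)-v+p$. The resulting lower bound on $p+\lambda\,\mathrm{kl}(v\|p)$ is minimized at $p=\lambda v/(1+\lambda)$, where it equals $\alpha(\lambda)v$. At this $p$, the inequality loses only $O(v^2)$ as $v\to0$. Hence

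$$h_\lambda(v)\ge\alpha(\lambda)v,\qquad \lim_{v\to0}h_\lambda(v)/v=\alpha(\lambda).\tag{2}$$

For deterministic data with recorded actions $b_s$, every trajectory $\tau$ satisfies

$$P^{\pi,\mu}(\tau)\ge P^{\pi,\bar\mu}(\tau)\prod_{s\in D}\mu(b_s|s)\ge e^{-K(\mu)}P^{\pi,\bar\mu}(\tau).$$

Since $W(\pi)\le1$, it follows that

$$J(\pi,\mu)+\lambda K(\mu)\ge W(\pi)\big(e^{-K(\mu)}+\lambda K(\mu)\big)\ge W(\pi)h_\lambda(1).$$

The remaining claims follow from $F(\pi)\le W(\pi)\le V=W(\pi^*)$. ∎

### The dataset in both reductions

Each reduction builds a main game with $M$ distinguished target states, called tolls. We put a root in front of it, where the learner chooses *play* or *probe*.

- Play starts the main game.
- Probe ends the game with return $0$ with probability $1-1/q$. Otherwise it leads to a uniformly random toll. Here $q\ge2$ is a constant integer.

Probe has expected return at most $1/q$ against every proxy.

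In both reductions, the true target $\pi_B$ ends the game at any toll. The dataset comes from $\pi_B$ playing with the policy that always probes, with every trajectory listed in exact proportion to its probability. It has size $O(M)$, and its states are exactly the tolls. At each toll, $w_s=1/M$ and $\hat\pi_B=\pi_B$.

### Proof of Theorem 4.2

We use the hardness of Label Cover.

**Theorem A.1** ([15, 16]). *For every $\sigma>0$ there are finite alphabets $\Sigma_X,\Sigma_Y$ for which the following problem is NP-hard. The input is a bipartite graph $(X,Y,E)$ in which all vertices of $Y$ have the same positive degree, with a map $f_{xy}:\Sigma_X\to\Sigma_Y$ on each edge. A labeling $\ell$ satisfies $xy$ if $f_{xy}(\ell(x))=\ell(y)$. The task is to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a $\sigma$ fraction.*

**Construction.** Fix an integer $k\ge2$. Choose an integer $d$ with $e^{-d/k}\le\varepsilon/2$. Set $\sigma=\varepsilon/(2d^2)$ and take $q\ge1/\varepsilon$.

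There is one toll $(y,\chi)$ for each $y\in Y$ and each coloring $\chi:\Sigma_Y\to[k]$. Thus $M=|Y|k^{|\Sigma_Y|}$, and we set $C=\lambda M$. At a toll, the target chooses a bit, which is the return. The true target chooses $1$ with probability $v$.

In the main game, chance first draws a uniform color $j\in[k]$. There are then $r$ rounds, and round $i$ has three moves.

1. At state $(j,i)$, the target asks about a vertex $x\in X$.
2. At state $(j,i,x)$, the learner answers with a label $a\in\Sigma_X$.
3. At state $(j,i,x,a)$, the target either continues or moves to an *offered* toll. The toll $(y,\chi)$ is offered if $xy\in E$ and $\chi(f_{xy}(a))=j$.

Continuing after round $r$ gives return $v$. We take $r=|X|$ for learners with memory, and $r=d$ for the constant-horizon statement. The game has polynomial size. Play returns $v$ in expectation against every consistent proxy, so $V=v$.

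**Lemma A.2.** *If all edges can be satisfied, some deterministic Markov policy has*

$$J(\pi,\mu)\ge v-\sqrt{K(\mu)/(2k)}\quad\text{for every }\mu.$$

*Proof.* The learner plays and answers according to a satisfying labeling $\ell$. A toll $(y,\chi)$ can then be offered only when $j=\chi(\ell(y))$. The probability $m_s$ of reaching toll $s$ is therefore at most $1/k$. Since $\sum_sm_s\le1$, we get $\sum_sm_s^2\le1/k$.

Write $p_s=\mu(1|s)$. Pinsker's inequality gives $\sum_s(p_s-v)^2\le K(\mu)/2$. Now apply Cauchy–Schwarz to

$$J(\pi,\mu)=v+\sum_sm_s(p_s-v).\qquad∎$$

**Lemma A.3.** *For each $p\in(0,v]$ there is an explicit list of polynomially many proxies, each with $K(\mu)=\mathrm{kl}(v\|p)$, with the following property. If every labeling satisfies at most a $\sigma$ fraction of the edges, then every policy has $J(\pi,\mu)\le p+\varepsilon$ against some proxy in the list. This holds for policies with memory when $r=|X|$, and for Markov policies when $r=d$.*

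*Proof.* Each proxy in the list has a fixed sequence of questions and one chosen toll. It moves to that toll when it is first offered, and otherwise continues. It plays $1$ with probability $p$ at the chosen toll and copies the data at all others. Such a proxy is Markov and has $K=\mathrm{kl}(v\|p)$.

Probe yields at most $\varepsilon$. It therefore suffices to find a proxy that, after play, misses its toll with probability at most $\varepsilon$.

*Policies with memory.* The list has one proxy per toll. All of them ask about the vertices of $X$ in the same fixed order. Couple them with the run in which the target asks in this order and always continues. That run produces a random color $j$ and a random labeling of $X$. A proxy reaches its toll exactly when the toll is offered during this run.

Fix the color and the labeling. Call $y$ *poor* if its neighbors' labels project to fewer than $d$ distinct values. Labeling each $y$ by its most frequent projection satisfies at least a $1/d$ fraction of the edges at each poor vertex. So at most a $d\sigma$ fraction of $Y$ is poor.

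If $y$ is not poor, a uniform $\chi$ gives color $j$ to none of its projections with probability at most $(1-1/k)^d$. A uniform toll is thus missed with probability at most $d\sigma+e^{-d/k}\le\varepsilon$. Averaging over the run, some fixed toll is missed with probability at most $\varepsilon$.

*Markov policies.* The list contains all tolls and all sequences of $d$ questions, so it has $M|X|^d$ members. Sample in advance an independent answer at every learner state. Fix these answers and the color $j$. They define labelings $a_1,\dots,a_d$ of $X$, one for each round.

Draw a uniform toll $(y,\chi)$, and let the questions $x_1,\dots,x_d$ be independent uniform neighbors of $y$. For $i\ne i'$,

$$\Pr\big[f_{x_iy}(a_i(x_i))=f_{x_{i'}y}(a_{i'}(x_{i'}))\big]\le\sigma.$$

Indeed, the left side is the expected fraction of satisfied edges when $X$ is labeled by $a_i$ and each $y$ is labeled by the projection of $a_{i'}$ from a random neighbor.

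The $d$ projections are therefore distinct except with probability $d^2\sigma$. The toll is missed with probability at most $d^2\sigma+e^{-d/k}\le\varepsilon$. Averaging over the answers and the color gives a fixed proxy with the same bound. ∎

To finish, choose $k\ge1/(8\lambda\varepsilon)$. In the Yes case, Lemma A.2 gives

$$F(\pi)\ge\inf_{K\ge0}\Big\{v-\sqrt{K/(2k)}+\lambda K\Big\}=v-\frac1{8k\lambda}\ge v-\varepsilon.$$

In the No case, apply Lemma A.3 with the minimizer $p\in(0,v]$ in the definition of $h_\lambda(v)$. ∎

### Proof of Corollary 4.3

By (2), we can choose a rational $v\in(0,1)$ with $h_\lambda(v)<cv$. For deterministic data, take $v=1$. Then choose a rational $p\in(0,v]$ and $\varepsilon>0$ such that

$$p+\lambda\,\mathrm{kl}(v\|p)+\varepsilon<c(v-\varepsilon).$$

Run the proposed algorithm on the game above. For the returned policy, compute the least penalized return over the list in Lemma A.3.

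In the Yes case, this number is at least $F(\pi)\ge c(v-\varepsilon)$. In the No case, it is at most $p+\lambda\,\mathrm{kl}(v\|p)+\varepsilon$. The gap is constant. Dynamic programming detects it for a Markov policy, and simulation detects it with high probability for a samplable policy. ∎

### Proof of Proposition 4.4

Let $c_s(\mu)=Cw_sD_{\mathrm{KL}}(\hat\pi_B(\cdot|s)\|\mu(\cdot|s))$. Since $F\le1$, we may restrict to proxies with $\sum_sc_s\le1$.

Put $\tau=\lambda(\varepsilon/H)^2$. At most $1/\tau$ states have $c_s>\tau$. Reset the proxy to $\hat\pi_B$ at every other dataset state. By Pinsker's inequality, each reset changes an action distribution by at most $\varepsilon/H$ in total variation. So $J$ changes by at most $\varepsilon$, and the penalty does not increase. Rounding the remaining costs up to multiples of $\varepsilon\tau$ adds at most $\varepsilon$.

Hence $F(\pi)$ is within $2\varepsilon$ of

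$$\min_\beta\Big\{\sum_s\beta_s+\min_{\mu:\ c_s(\mu)\le\beta_s\ \forall s}J(\pi,\mu)\Big\}.$$

Here $\beta$ has at most $1/\tau$ nonzero entries, each a multiple of $\varepsilon\tau$ no larger than $1+\varepsilon\tau$. There are polynomially many such vectors. Each inner problem has separate constraints at each state, and backward induction with one convex program per state solves it to any fixed accuracy [3].

For membership in NP, guess a policy on a sufficiently fine rational grid and evaluate it. Rounding each action distribution by $\zeta$ in total variation changes $F$ by at most $H\zeta$. ∎

### Proof of Theorem 4.5

**Theorem A.4** ([18], stated for the complementary problem). *There are constants $\Delta$ and $\varepsilon_0>0$ for which the following problem is $\Sigma_2^p$-hard. The input is a 3-CNF formula with outer and inner variables, each occurring at most $\Delta$ times. The task is to distinguish:*

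- ***Yes:** for some outer assignment, every inner assignment violates at least an $\varepsilon_0$ fraction of the clauses.*
- ***No:** for every outer assignment, some inner assignment satisfies all clauses.*

With no outer variables, the same problem is NP-hard for suitable constants [15, 17].

Let the formula have $N$ variables, all of which occur, and $m$ clauses. Then $N/3\le m\le\Delta N$. Set

$$\eta=\frac{\varepsilon_0}{18\Delta},\qquad\theta=\frac{\eta}{\Delta+1}.$$

**Modules.** A module has $2N$ exits, one for each literal. Chance selects one of $N+m$ tests uniformly.

- For a clause, the target chooses one of its literals as the exit.
- For an inner variable, the target chooses either of its literals.
- For an outer variable, there are up to $Q$ rounds. In each round, the learner announces a value at a state that records only the module, the variable and the round. The target accepts it or asks again, and must accept in round $Q$. The exit is the literal made true by the accepted value.

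Asking again removes the benefit of randomization. Under a Markov policy, one of the two values has probabilities summing to at least $Q/2$ over the rounds. Call it the *popular* value. By waiting for it, the target obtains it except with probability $e^{-Q/2}$.

**Lemma A.5.** *In the Yes case, let the learner always announce the witnessing outer assignment. Then, for every set $Z$ of at most $(1+\eta)N$ exits and every proxy, the module exits outside $Z$ with probability at least $\theta$.*

*Proof.* Call a test *missed* if none of its possible exits lies in $Z$. Since $N+m\le(\Delta+1)N$, it suffices to find $\eta N$ missed tests. Suppose that only $z<\eta N$ variable tests are missed.

At most $z$ variables have no literal in $Z$. Hence at most $\eta N+z$ variables have both literals in $Z$. Call a variable *good* if its test is not missed and exactly one of its literals lies in $Z$. At most $\eta N+2z\le3\eta N$ variables are not good.

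Extend the outer assignment so that, for every good variable, its literal in $Z$ is true. This is possible because good outer variables already have this property. A violated clause containing only good variables is a missed test. The number of such clauses is at least

$$\varepsilon_0m-3\Delta\eta N\ge\varepsilon_0N/6\ge\eta N.\qquad∎$$

**Trees.** A tree of depth $0$ is a single leaf. A tree of depth $t$ is a module with a separate tree of depth $t-1$ at each exit. It has $(2N)^t$ leaves.

**Lemma A.6.** *In the Yes case, the policy of Lemma A.5 avoids any set of fewer than $((1+\eta)N)^t$ leaves with probability at least $\theta^t$, against every proxy. In the No case, for every Markov policy, some proxy reaches a fixed set of $N^t$ leaves with probability at least $1-te^{-Q/2}$.*

*Proof.* The first claim follows by induction. For $t=0$, the set is empty. For $t\ge1$, fewer than $(1+\eta)N$ subtrees contain at least $((1+\eta)N)^{t-1}$ of the given leaves. By Lemma A.5, play enters another subtree with probability at least $\theta$, and the induction hypothesis applies there.

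For the second claim, treat each module separately. Its popular values form an outer assignment, which extends to a satisfying assignment. The proxy waits for popular values and chooses a true literal in every other test. It then leaves the module through one of the $N$ true literals, except with probability $e^{-Q/2}$. Take a union bound over the $t$ levels. ∎

**Lemma A.7.** *For all constants $0<a<A$ and $\zeta>0$, there is a polynomial-time reduction from the problem in Theorem A.4 to constant-horizon games with deterministic data, such that:*

- *in the Yes case, some Markov policy has $J(\pi,\mu)\ge1-\zeta$ whenever $L(\mu)\le A$;*
- *in the No case, every Markov policy has $J(\pi,\mu)\le\zeta$ for some $\mu$ with $L(\mu)\le a$.*

*Proof.* For a large constant $t$, put

$$R=\lfloor\exp(a2^{t-1})\rfloor,\qquad Q=\lceil2\ln(tR^2)\rceil,\qquad q\ge1/\zeta.$$

The main game is a sequence of $R$ separate trees of depth $t$. Their leaves are the tolls. At a toll, the target chooses *stop* or *pass*. Stop gives return $1$. Pass leads to the next tree, or to return $0$ after the last tree. The true target always stops, so

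$$L(\mu)=\frac1{R(2N)^t}\sum_{s}\ln\frac1{\mu(\mathrm{stop}|s)}.$$

The game has polynomial size and constant horizon $O(RtQ)$.

*No case.* In each tree, route play as in Lemma A.6. Stop with probability $R^{-2}$ at the $N^t$ selected tolls, and copy the data elsewhere. Then $L(\mu)=2^{1-t}\ln R\le a$. The return after play is at most

$$R\big(R^{-2}+te^{-Q/2}\big)\le2/R,$$

which is at most $\zeta$ for large $t$. The return after probe is also at most $\zeta$.

*Yes case.* The learner plays and uses the policy of Lemma A.5 in every module. Call a toll *open* if $\mu(\mathrm{stop}|s)<R^{-1/2}$. For large $t$, we have $\ln R\ge a2^{t-2}$. If at least half of the trees have at least $((1+\eta)N)^t$ open tolls, then

$$L(\mu)\ge\frac14\Big(\frac{1+\eta}2\Big)^t\ln R\ge\frac a{16}(1+\eta)^t.$$

This exceeds $A$ for large $t$.

So if $L(\mu)\le A$, at least half of the trees have fewer than $((1+\eta)N)^t$ open tolls. By Lemma A.6, each of these trees, once entered, stops the game with probability at least $\theta^tR^{-1/2}$. Therefore

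$$J(\pi,\mu)\ge1-\exp\big(-\theta^t\sqrt R/2\big).$$

Since $R$ grows doubly exponentially in $t$, this is at least $1-\zeta$ for large $t$. All requirements on $t$ are independent of the formula. ∎

For hardness, take $a=\varepsilon/(2C)$, $A=1/C$ and $\zeta=\varepsilon/2$. In the Yes case, every proxy either pays more than $1$ or concedes a return of at least $1-\varepsilon/2$. Thus $\Phi\ge1-\varepsilon$. In the No case, $\Phi\le\zeta+Ca=\varepsilon$.

For membership, let $n$ bound the number of actions, and let $1/\tau\ge2$ be an integer. Every action distribution $p$ has a rounding $p'\ge(1-\tau)p$ whose entries are multiples of $\tau/n$. To obtain it, round $(1-\tau)p$ up and distribute the remaining mass.

Rounding one player's policy changes $J$ by at most $H\tau$. Rounding the proxy increases $L$ by at most $-\ln(1-\tau)\le2\tau$. The max-min value over grid policies is therefore within $(H+2C)\tau$ of $\Phi$. Choose $\tau$ so that this is below a quarter of the gap. We can then guess a grid policy, quantify universally over grid proxies, and approximate the objective in polynomial time. ∎

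### Proof of Corollary 4.6

For the first claim, choose $\varepsilon$ with $c(1-\varepsilon)>\varepsilon$. By the grid argument, a SAT oracle lets us approximate $F(\pi)$ for the returned policy. This decides the problem in Theorem 4.5 in $\mathrm P^{\mathrm{NP}}$.

For the second claim, apply the same reduction to a formula with no outer variables. The learner then moves only at the root. Play has value at least $1-\varepsilon$ in the Yes case and at most $\varepsilon$ in the No case. This proves hardness of evaluation.

Now add a root action with sure return $1/2$, and suppose that $\pi$ chooses play with probability $p$.

- In the Yes case, $\Phi\ge1-\varepsilon$ and $F(\pi)\le(1+p)/2$.
- In the No case, $\Phi\ge1/2$ and $F(\pi)\le(1-p)/2+\varepsilon$.

An additive error below $1/4-\varepsilon$ forces $p>1/2$ in the first case and $p<1/2$ in the second. Since $\varepsilon$ is arbitrary, the claim follows. ∎

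### Proof of Theorem 4.7

Consistent proxies are feasible, so $\Phi_\delta\le V$. For the lower bound, take any feasible $\mu$ and let $p=J(\pi^*,\mu)$. If $p\ge V$, then $p\ge g_\kappa(V)$. Otherwise $p<V\le J(\pi^*,\bar\mu)$, and (1) gives $\mathrm{kl}(V\|p)\le\kappa$. Again $p\ge g_\kappa(V)$.

For NP-hardness, use the game of Theorem 4.2 with $\delta=\kappa/M$ and $k\ge\kappa/(2\varepsilon^2)$. Lemma A.2 gives the Yes case. Lemma A.3 with $p=g_\kappa(v)$ gives the No case.

For $\Sigma_2^p$-hardness, apply Lemma A.7 with $a=\delta$, $A=2\delta$ and $\zeta=\varepsilon$. ∎
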